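# Estimating Euclidean distance to linearity on a random subcube

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many values of a function on the Boolean cube must be inspected to find the weight of its linear part to within $\epsilon$? Bogdanov and Taschin used Chebyshev interpolation of noise rates to obtain a bound of $O(\log^3(1/\epsilon)/\epsilon^2)$ for functions of bounded 4-norm. We give a short elementary proof of their theorem. It also removes the logarithms, yielding the optimal bound $O(1/\epsilon^2)$.

The estimator restricts the function to a random subcube of dimension $k = O(1/\epsilon^2)$. It fits a linear function through $k$ orthogonal points, then measures the correlation between the fit and the function on $k$ fresh points.

## 1 Introduction

The quality of the best linear model for $f\colon \{\pm1\}^n \to \mathbb{R}$ is governed by $\mathbf{W}^1[f]$, the squared length of the projection of $f$ onto the linear functions. The smallest achievable mean-square error is $\mathbf{E}[f^2] - \mathbf{W}^1[f]$. When $\|f\|_4 \le 1$, an average of $O(1/\epsilon^2)$ samples determines $\mathbf{E}[f^2]$ to within $\epsilon$, so the difficulty lies in $\mathbf{W}^1[f]$.

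Matulef, O'Donnell, Rubinfeld, and Servedio [7] estimated this weight for Boolean-valued $f$ by querying $O(1/\epsilon^4)$ weakly correlated pairs of points. The main theorem of Bogdanov and Taschin [3, Theorem 3.1] achieves error $\epsilon$ with probability $2/3$ for every real-valued $f$ using

$$O\big(\log^3(\|f\|_4^2/\epsilon)\cdot \|f\|_4^4/\epsilon^2\big)$$

queries. They ask whether the logarithmic factor is needed.

### Our results

Theorem 3.1 below gives the same guarantee, under the same hypotheses, with $O(\|f\|_4^4/\epsilon^2)$ nonadaptive queries. This implies their theorem and answers their question. The bound matches their lower bound of $\Omega(1/\epsilon^2)$, which holds for $\epsilon = \Omega(n^{3/2}2^{-n/2})$ [3, Theorem 3.8]. Our proof relies on no result of [3].

### Techniques

**Avoiding cancellation** The estimator in [3] mixes about $\log(1/\epsilon)$ noise rates with signed weights so that unwanted Fourier levels cancel. Its analysis solves a linear system in the Chebyshev basis, bounds the norm of the solution, and tunes three parameters to trade bias against variance. We need none of these steps, and we have a single parameter $k$.

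We restrict $f$ to a random $k$-dimensional subcube. The linear part of $f$ stays linear, and the remainder acquires only $O(1/k)$ linear weight. Now let $L$ be the linear function on the subcube that agrees with $f$ on $k$ orthogonal points. It may be a poor model for $f$, but its correlation with $f$ is close to $\mathbf{W}^1[f]$. Indeed, $L$ is nearly orthogonal to the remainder. Its correlation with the linear part is *exactly* an average of $k$ pairwise independent unbiased estimates of $\mathbf{W}^1[f]$.

**Sources of the ideas** Our random subcubes are those used for local decoding by Bafna, Srinivasan, and Sudan [2] and by Amireddy, Behera, Paraashar, Srinivasan, and Sudan [1]. Claim 3.2 is an observation from those works. The same signed hashing underlies CountSketch [4]. The tolerant tester of [2] also fits a polynomial to a random restriction, in order to estimate small Hamming distances.

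The dimension $k \approx 1/\epsilon^2$ is suggested by the fact that $O(\sqrt{k}/\epsilon + 1/\epsilon^2)$ random samples suffice in $k$ dimensions; see Dicker [5], Kong and Valiant [6], and [3, Theorem 5.1]. The proof of the last of these uses fourth moments in the same standard way as Claim 3.4. To our knowledge, the estimator below and the optimal query bound are new.

### Extensions and future work

Two other questions raised in [3] are settled by the same proof. A bounded $p$-norm for any $p > 2$ is enough to estimate $\mathbf{W}^1[f]$ (Remark 3.6), and the theorem holds under Gaussian measure (Remark 3.7). We do not know whether the weight at a fixed level $d \ge 2$ can also be estimated without logarithmic factors.

### Organization

Section 2 records three elementary formulas. Section 3 contains the algorithm and its analysis.

## 2 Fourier analysis over the Boolean cube

Our notation follows [8]. We write $\mathbf{E}_x$ for the average over a uniform point of a cube, $\|f\|_p = (\mathbf{E}_x |f(x)|^p)^{1/p}$, and $\|f\| = \|f\|_2$. Every $f$ has an expansion $\sum_S \hat f(S)\chi_S$ in the orthonormal monomials $\chi_S(x) = \prod_{i\in S}x_i$. Its terms of degree $d$ sum to $f^{=d}$. Since $\hat f(\{i\}) = \mathbf{E}_x f(x)x_i$,

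$$\mathbf{W}^1[f] = \|f^{=1}\|^2 = \mathbf{E}_x\, f(x)f^{=1}(x) = \mathbf{E}_x\mathbf{E}_y\, f(x)f(y)\langle x,y\rangle. \tag{1}$$

For $\rho\in[-1,1]$, a random pair $(x,y)$ is *$\rho$-correlated* if $x$ is uniform and the products $x_iy_i$ have mean $\rho$ and are independent of one another and of $x$. When $\rho = 0$, the two points are uniform and independent. For a $\rho$-correlated pair, $\mathbf{E}\,\chi_S(x)\chi_T(y)$ equals $\rho^{|S|}$ if $S=T$ and zero otherwise. Hence

$$\mathbf{E}\, f(x)f(y) = \sum\nolimits_{d} \rho^d\, \|f^{=d}\|^2. \tag{2}$$

A function is *linear* if it has the form $\ell(x) = \langle a,x\rangle$. Expanding its fourth power gives

$$\|\ell\|_4^4 = 3\Big(\sum a_i^2\Big)^2 - 2\sum a_i^4 \le 3\|\ell\|^4. \tag{3}$$

## 3 Estimation from chosen queries

**Theorem 3.1.** *For every $f\colon\{\pm1\}^n\to\mathbb{R}$ and every power of two $k$, Algorithm 1 makes $2k$ nonadaptive queries, and its output satisfies*

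$$\mathbf{E}\,\big|\tilde W - \mathbf{W}^1[f]\big| \le 3\sqrt{3/k}\cdot\|f\|_4^2 .$$

*Consequently, $O(\|f\|_4^4/\epsilon^2)$ queries suffice to estimate $\mathbf{W}^1[f]$ within $\epsilon$ with probability at least $2/3$.*

The consequence follows from Markov's inequality when $k$ is the least power of two with $k \ge 243\|f\|_4^4/\epsilon^2$. As in [3], the parameter is set using $\|f\|_4$, for which any known upper bound may be substituted. If $\epsilon \ge \|f\|_4^2/2$, no queries are needed, because the answer $\|f\|_4^2/2$ is accurate enough.

Let $b^1,\dots,b^k\in\{\pm1\}^k$ be the rows of the Hadamard matrix $H_k$, where $H_1 = (1)$ and $H_{2k} = \left(\begin{smallmatrix}H_k & H_k\\ H_k & -H_k\end{smallmatrix}\right)$. The vectors $b^j/\sqrt{k}$ form an orthonormal basis of $\mathbb{R}^k$. So for linear functions $\ell(z) = \langle a,z\rangle$ and $\ell'(z) = \langle a',z\rangle$ on $\{\pm1\}^k$,

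$$\mathbf{E}_z\,\ell(z)\ell'(z) = \langle a,a'\rangle = \frac1k\sum_{j=1}^k \ell(b^j)\,\ell'(b^j). \tag{4}$$

---

**Algorithm 1** Fit and correlate on a random subcube

**Parameter:** a power of two $k$.

1. Choose signs $s\in\{\pm1\}^n$ and a map $h\colon[n]\to[k]$ uniformly and independently. For $z\in\{\pm1\}^k$ define
$$\phi(z) = (s_1z_{h(1)},\dots,s_nz_{h(n)}) \qquad\text{and}\qquad g(z) = f(\phi(z)).$$
2. Query $g$ at $b^1,\dots,b^k$. Let $L(z) = \frac1k\sum_j g(b^j)\langle b^j,z\rangle$. This is the linear function with $L(b^j) = g(b^j)$ for all $j$.
3. Query $g$ at fresh independent uniform points $z^1,\dots,z^k$. Output $\tilde W = \frac1k\sum_j g(z^j)L(z^j)$.

---

The analysis uses three claims, proved in Section 3.1 after the theorem. The first two describe the subcube, and the third bounds sampling error.

**Claim 3.2.** *For fixed $z,z'\in\{\pm1\}^k$, the pair $(\phi(z),\phi(z'))$ is $\rho$-correlated with $\rho = \langle z,z'\rangle/k$. In particular, each $\phi(z)$ is uniform, and $\phi(b^1),\dots,\phi(b^k)$ are pairwise independent.*

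**Claim 3.3.** *If $r\colon\{\pm1\}^n\to\mathbb{R}$ has $r^{=1} = 0$, then $\mathbf{E}\,\mathbf{W}^1[r\circ\phi] \le (3/k)\,\|r\|^2$.*

**Claim 3.4.** *Let $x^1,\dots,x^k$ be pairwise independent uniform points of a Boolean cube. For every function $u$ and every linear function $\ell$ on that cube,*

$$\mathbf{E}\,\Big|\frac1k\sum\nolimits_j u(x^j)\ell(x^j) - \mathbf{E}_x\, u(x)\ell(x)\Big| \le \sqrt{3/k}\cdot\|u\|_4\,\|\ell\|.$$

### 3.1 Proof of Theorem 3.1

*Proof of Theorem 3.1.* Both sides of the inequality scale quadratically with $f$, so assume $\|f\|_4 = 1$. Write $f = f^{=1} + r$. Then $\|f\|$, $\|f^{=1}\|$, and $\|r\|$ are all at most 1. Because each $\phi(z)$ is uniform, and by (4),

$$\mathbf{E}\,\|g\|_4^4 = \|f\|_4^4 = 1 \qquad\text{and}\qquad \mathbf{E}\,\|L\|^2 = \frac1k\sum\nolimits_j \mathbf{E}\,g(b^j)^2 = \|f\|^2 \le 1. \tag{5}$$

We pass from $\tilde W$ to $\mathbf{W}^1[f]$ through two quantities that depend only on $\phi$:

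$$A = \mathbf{E}_z\, f(\phi(z))L(z) \qquad\text{and}\qquad B = \mathbf{E}_z\, f^{=1}(\phi(z))L(z).$$

*From $\tilde W$ to $A$.* Condition on $\phi$ and apply Claim 3.4 to $g$, $L$, and the points $z^j$. Averaging over $\phi$ and using Hölder's inequality and (5),

$$\mathbf{E}\,|\tilde W - A| \le \sqrt{3/k}\cdot\mathbf{E}\big[\|g\|_4\|L\|\big] \le \sqrt{3/k}.$$

*From $A$ to $B$.* The difference is $\mathbf{E}_z\, r(\phi(z))L(z)$. As $L$ is linear, only the linear part of $r\circ\phi$ contributes, so $|A-B| \le \|(r\circ\phi)^{=1}\|\cdot\|L\|$. By Cauchy–Schwarz, Claim 3.3, and (5),

$$\mathbf{E}\,|A-B| \le \sqrt{\mathbf{E}\,\mathbf{W}^1[r\circ\phi]\cdot\mathbf{E}\,\|L\|^2} \le \sqrt{3/k}.$$

*From $B$ to $\mathbf{W}^1[f]$.* Put $x^j = \phi(b^j)$, so that $L(b^j) = f(x^j)$. Both $f^{=1}\circ\phi$ and $L$ are linear, so (4) gives

$$B = \frac1k\sum\nolimits_j f^{=1}(x^j)f(x^j).$$

The points $x^j$ are uniform and pairwise independent by Claim 3.2. Applying Claim 3.4 to $f$ and $f^{=1}$ and using (1),

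$$\mathbf{E}\,\big|B - \mathbf{W}^1[f]\big| \le \sqrt{3/k}.$$

Adding the three bounds proves the theorem. □

*Proof of Claim 3.2.* For every fixed $h$, the signs $s$ make $\phi(z)$ uniform. So $\phi(z)$ is uniform and independent of $h$. The product $\phi(z)_i\,\phi(z')_i = z_{h(i)}z'_{h(i)}$ depends only on $h(i)$ and has mean $\langle z,z'\rangle/k$. □

*Proof of Claim 3.3.* Let $z,z'$ be independent and uniform in $\{\pm1\}^k$, and let $\rho = \langle z,z'\rangle/k$. Apply (1) to $r\circ\phi$ and take the expectation over $\phi$ first. By Claim 3.2 and (2),

$$\mathbf{E}\,\mathbf{W}^1[r\circ\phi] = \mathbf{E}_z\mathbf{E}_{z'}\big[k\rho\cdot\mathbf{E}_\phi\, r(\phi(z))\,r(\phi(z'))\big] = k\sum_{d\ne1}\mathbf{E}[\rho^{d+1}]\cdot\|r^{=d}\|^2 .$$

Here $\rho$ is an average of $k$ independent uniform signs. For even $d$, symmetry gives $\mathbf{E}\,\rho^{d+1} = 0$. For odd $d\ge3$, we have $\mathbf{E}\,\rho^{d+1}\le\mathbf{E}\,\rho^4\le 3/k^2$ by (3). The claim follows because $\sum_d\|r^{=d}\|^2 = \|r\|^2$. □

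*Proof of Claim 3.4.* The square of the left-hand side is at most the variance of the average. By pairwise independence, Cauchy–Schwarz, and (3), this variance is at most

$$\frac{\|u\ell\|^2}{k} \le \frac{\|u\|_4^2\,\|\ell\|_4^2}{k} \le \frac{3\,\|u\|_4^2\,\|\ell\|^2}{k}. \qquad\square$$

### 3.2 Variants

*Remark* 3.5 (Running time). Like the algorithm of [3], ours can be made to use a number of operations linear in the total length of its queries. In step 3, replace $L$ by the function $L'$ obtained by deleting the variables outside the image of $h$. Since $g$ does not depend on those variables, $\mathbf{E}_z\,g(z)L'(z) = A$. Also $\|L'\|\le\|L\|$, so the bound on $\mathbf{E}\,|\tilde W - A|$ still holds, and the other two bounds are unaffected. At most $n$ columns of $H_k$ and $n$ coordinates of each $z^j$ are now needed. The recursion produces a column in $O(k)$ operations, so the total is $O(kn)$.

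*Remark* 3.6 (Lower moments). Let $2<p\le4$ and $q = 2p/(p-2) \geq 4$. Khintchine's inequality states that $\|\ell\|_q\le\sqrt{q-1}\,\|\ell\|$ for linear $\ell$ and $q \ge 2$ [8, Theorem 9.21]. With Hölder's inequality $\|u\ell\|\le\|u\|_p\|\ell\|_q$, it gives Claim 3.4 with right-hand side $\sqrt{(q-1)/k}\,\|u\|_p\|\ell\|$. Replace the 4-norms by $p$-norms in the proof of Theorem 3.1, so that $\mathbf{E}\,\|g\|_p^p = \|f\|_p^p = 1$. Each of the three errors is then at most $\sqrt{(q-1)/k}$. Hence $O\big(\|f\|_p^4/((p-2)\epsilon^2)\big)$ queries suffice for $\mathbf{W}^1[f]$. This bound does not cover the estimation of $\mathbf{E}[f^2]$.

*Remark* 3.7 (Gaussian measure). For $f$ on $\mathbb{R}^n$ under the standard Gaussian measure, define $\phi\colon\{\pm1\}^k\to\mathbb{R}^n$ by $\phi(z) = Gz/\sqrt{k}$, where $G$ is an $n\times k$ matrix of independent standard normals. This map is linear. The points $\phi(z)$ and $\phi(z')$ are jointly Gaussian standard vectors with cross-covariance $(\langle z,z'\rangle/k)\,I$, which is the Gaussian form of Claim 3.2. Formulas (1) and (2) hold for the Hermite decomposition [8, Chapter 11], and linear functions satisfy $\|\ell\|_4^4 = 3\|\ell\|^4$. The rest of the proof is unchanged.
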